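# EXPLORING FEATURE-LINEAR CHANGES OF DYNAMICS WITH FROZEN SUCCESSOR FEATURES: A THRESHOLD AT ORDER FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task vector fitted to the Bellman equation, unlike one fitted by reward regression, can compensate for a change of dynamics. We ask whether an agent can find such a vector by exploring the changed environment, with its successor features (SFs) frozen and no covering data. The source is an arbitrary finite discounted MDP with a stop action. The target reward and the change in the transition kernel are linear in $d$ known features. The agent queries a library of entropy-regularized universal SFs of the source, for the monomials of degree at most $k$ in these features.

We prove a threshold at $k=4$. For $k\le3$, every learner needs $2^{\Omega(d)}$ environment steps or library queries in the worst case, even when the change has rank one. This holds although the library contains the optimal target policy. For $k=4$ and a library of inverse-polynomial accuracy, polynomially many steps, queries and arithmetic operations suffice, independently of the number of states and the size of the change.

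## 1 INTRODUCTION

Successor features (SFs) let an agent plan once and then select a behavior by choosing a task vector (Dayan, 1993; Barreto et al., 2017). Universal SFs and behavioral foundation models store a policy for every such vector (Borsa et al., 2019; Touati and Ollivier, 2021). Their standard guarantees require the dynamics at deployment to be those of pretraining.

Anonymous (2027) compares two estimators of the task vector: reward regression and the projected Bellman equation (PBE). Under fixed dynamics, the two agree whenever the reward is linear in the features. A change of dynamics breaks this agreement. Reward regression does not see the change, whereas the Bellman equation converts it into a correction of the reward. If the change is linear in the features, the corrected reward is again a task vector, so the frozen library already contains the new optimal policy.

It remains to find that policy. The analysis of Anonymous (2027) assumes a sampling distribution with full support, but a deployed agent must collect its own data. We determine the order of polynomial features at which a frozen library makes this tractable. Our results concern feature-linear changes in MDPs with a stop action.

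**i)** With features of degree at most three, every learner needs exponentially many steps or queries (Theorem 3.2).

**ii)** With degree four and a sufficiently accurate entropy-regularized library, a gated Bellman equation can be solved in polynomial time without any coverage assumption (Proposition 4.3). This gives a polynomial online algorithm (Theorem 5.1).

**iii)** The obstacle below degree four is computational. Degree one already permits polynomially many environment steps if queries are unlimited (Proposition 5.2).

The number four has a geometric explanation. An exploratory reward must be small in magnitude on familiar features and positive on some unfamiliar ones. Between them it must be strongly negative, because the estimated correction is unreliable there. A cubic cannot have two such peaks along a line.

## 2 PRELIMINARIES

**Notations.** $\|g\|$: the supremum norm of a function; $\|v\|_\Lambda:=\sqrt{v^\top\Lambda v}$; $|q|_1$: the sum of the absolute coefficients of a polynomial $q$; $x=(s,a)$: a state–action pair; $H:=1/(1-\gamma)$.

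**Markov Decision Process.** The source and the target share finite sets $\mathcal S$ and $\mathcal A$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. Their kernels are $P$ and $P'$. Rows may sum to less than one. The missing mass ends the episode, after which all functions are zero. The feature matrix $\Phi$ has rows $\phi(x)^\top\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Target rewards lie in $[-1,1]$ and have mean $R$. We write $V^\pi$ and $V^*$ for unregularized target values.

The set $\mathcal A$ contains a *stop action* $\bot$, with $P(\cdot\mid s,\bot)=0$ and $\phi(s,\bot)=0$, and at least one other action. If rewards are nonnegative, adding $\bot$ does not change $V^*$, and a policy that selects it can act arbitrarily instead.

**Assumption 2.1** (Feature-linear change). *There are unknown $\theta\in\mathbb R^d$ and $U\in\mathbb R^{d\times|\mathcal S|}$ such that*
$$R=\Phi\theta,\qquad P'=P+\Phi U,\qquad \|\theta\|_2\le\sqrt d,\qquad \|Ug\|_2\le2\sqrt d\,\|g\|\ \text{ for all } g.$$

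Neither kernel needs to have low rank, and the two need not be close. One example is an arbitrary modification of $d$ pairs, such as doors or terminating goals, whose indicators are features. The case $P=0$ is a linear MDP.

**Successor features.** For a polynomial $q$ on $\mathbb R^d$, let $q(x)$ be $q(\phi(x))$ when $a\ne\bot$, and zero otherwise. Its coefficient vector is the task vector. At temperature $\tau>0$, define
$$Q_q=q+\gamma PV_q,\qquad V_q(s)=\tau\log\sum_a e^{Q_q(s,a)/\tau},\qquad \pi_q(a\mid s)\propto e^{Q_q(s,a)/\tau}. \tag{1}$$
At $\tau=0$, use the maximum and the uniform distribution over maximizers. The stop action ensures $V_q\ge0$. Let $\psi_q(x)$ be the vector of expected discounted sums, under $\pi_q$ and $P$, of all monomials of degree at most $k$.

A *$\xi$-accurate library of order $k$* is a fixed function of $(q,\tau,x)$, where $\deg q\le k$. It returns $Q_q(x)$ and $\psi_q(x)$, each entry within $\xi(1+|q|_1+\tau)$. The learner runs target episodes from $s_0$ and may restart at any time. At states it has observed, it can evaluate $\phi$ and query the library. It returns a policy, which may also query the library.

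**Related Works.** Sikchi et al. (2025), Rupf et al. (2026) and Tu et al. (2026) improve task inference for frozen models under fixed dynamics. Nikulski et al. (2026) train SFs across a family of kernels and obtain a transfer bound that grows with the kernel mismatch. The idea that a reward correction can compensate for a wrong model appears in Gros and Zanon (2020) and in operator splitting value iteration (Rakhsha et al., 2022). The latter iterates the correction and converges when the model is sufficiently accurate. Lemma 3.1 is this known identity in SF notation.

Efficient exploration is known for linear MDPs (Jin et al., 2020) and, recently, under linear Bellman completeness (arXiv:2612.08768). Here a Bellman backup contains the arbitrary term $PV$, so neither result applies. Wagenmaker et al. (2024) explore with the help of a simulator, assuming that both environments have low rank and are close. Global optimism gives sample efficiency for much broader models, but without efficient computation (Jiang et al., 2017; Zanette et al., 2020). Kane et al. (2022) prove a computational–statistical gap for linearly realizable optimal values. Our gap is an unconditional query bound, and it closes at a specific order.

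The algorithm uses the explore-or-exploit argument of Kearns and Singh (2002). Its gate is related to the contracted features that Cassel and Rosenberg (2024) use in linear MDPs. Table 1 summarizes the results.

Table 1: Cost of learning under Assumption 2.1 with a stop action.

| Order | Upper bound | Lower bound |
|---|---|---|
| $1,2,3$ | polynomial steps, exponential queries | steps + queries $\ge2^{\Omega(d)}$ |
| $\ge4$ | polynomial steps, queries and time | |

## 3 BELLMAN TASK VECTORS AND THE LIMITS OF LOW ORDERS

This section shows that a library of order one contains the solution, and that a library of order three can still hide it.

### 3.1 The Bellman Equation for the Task Vector

**Lemma 3.1.** *Under Assumption 2.1, every linear polynomial $q=\phi^\top w$ satisfies*
$$R+\gamma P'V_q-Q_q=\Phi(\theta+\gamma UV_q-w). \tag{2}$$
*Let $Q^\circ,V^\circ$ be the optimal target values at temperature $\tau\ge0$. The task vector $w^\circ=\theta+\gamma UV^\circ$ gives $Q_q=Q^\circ$.*

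Appendix A.1 contains the proof. The residual (2) vanishes at $w^\circ$, so $w^\circ$ solves the control version of the PBE for every sampling distribution. Reward regression returns $\theta$ and omits the correction.

### 3.2 An Exponential Lower Bound

**Theorem 3.2** (Orders at most three). *Let $c=1/100$ and let $d$ be sufficiently large. Consider a randomized learner that uses at most $2^{cd}$ steps and queries in total, and whose output policy uses at most $2^{cd}$ queries per decision. There is an instance of Assumption 2.1 with three actions, $H\le1000d$ and $\operatorname{rank}(P'-P)=1$, together with a $2^{-cd}$-accurate library of order three, on which*
$$V^*(s_0)\ge1/7,\qquad \mathbb E\,V^{\hat\pi}(s_0)\le2^{-cd}.$$
*The learner may query every temperature $\tau\ge0$.*

**Failure of cubic rewards.** The instance, given in Appendix A.2, is a binary tree with one rewarding leaf. Every leaf has doors to a decoy region. These doors are open in the source and closed in the target. The rewarding leaf has one extra state, whose feature depends on a hidden vector $u$.

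Fourth differences of a cubic vanish. This lets us match the source value of the rewarding route with that of a route through the doors, unless the query prefers $u$ to exponentially many decoy vectors. The library therefore gives almost no indication of the correct branch. The agent cannot learn $u$ from the decoys either, since it cannot reach them in the target.

## 4 GATED BELLMAN EQUATION AND STABILITY

We now construct quartic rewards for which an empirical version of (2) is stable without coverage.

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $p\in(0,1)$. Put
$$\omega=dH|\mathcal A|\varepsilon^{-1}\log(2/p),\qquad \kappa=\lceil(2\omega)^{C_0}\rceil.$$
We write $a\lesssim b$ if $a\le C(\omega\log\kappa)^Cb$ for an absolute constant $C$. The absolute constant $C_0$ is chosen so large that each of the finitely many hidden factors below is at most $\varepsilon\sqrt\kappa$. Set
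$$\tau=\kappa^{-1},\qquad N=\kappa^7,\qquad \xi=\kappa^{-50},\qquad \delta=1/(16H^2).$$

### 4.1 The Gated Equation

Given $n\le N$ target transitions $(x_i,r_i,s_i')$, write $\phi_i=\phi(x_i)$ and define
$$\Lambda=I+\sum_i\phi_i\phi_i^\top,\qquad \hat\theta=\Lambda^{-1}\sum_i\phi_ir_i,\qquad \hat Ug=\Lambda^{-1}\sum_i\phi_i\big(g(s_i')-Pg(x_i)\big).$$
The uncertainty of a pair is $\nu(x)=\|\phi(x)\|_{\Lambda^{-1}}\le1$.

Let $G_q[f]$ be the unregularized source value of $\pi_q$ for the reward $f$. Let $\mathcal G$ consist of all $V_q$ and $G_q[f]$ with $q,f$ of degree at most four and $|q|_1,|f|_1\le\kappa^{10}$.

**Lemma 4.1** (Confidence). *Suppose each $x_i$ is chosen before $(r_i,s_i')$ is drawn. There is a known $\beta$ with $1\le\beta\lesssim1$ such that, with probability at least $1-p/2$, for all $n\le N$ and $g\in\mathcal G$,*
$$\|\hat\theta-\theta\|_\Lambda\le\beta,\qquad \|(\hat U-U)g\|_\Lambda\le\beta(\|g\|+1). \tag{3}$$

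Appendix B.2 proves the lemma. For $\ell\in\mathbb R^d$, define a gate and its defect by
$$\sigma=1-\ell^\top\phi,\qquad \chi=(\beta+2\|\ell\|_\Lambda)\,|\sigma|\,\nu.$$
A *task* is a triple $(\ell,h,\iota)$ with the following properties:

- $\|\ell\|_\Lambda\le\kappa\sqrt d$ and $\iota\in\{0,1\}$.
- $h$ is a polynomial of degree at most four with $h(0)=0$ and $|h|_1\le\kappa^9$.
- $h\le1+\chi$ at every pair.

Its library reward is
$$q_w=\sigma\,\phi^\top w+h-\chi^2/\delta^2. \tag{4}$$
This polynomial has degree at most four. The penalty is small in two places. Where $\nu$ is small, the correction $\phi^\top w$ is reliable. Near the hyperplane $\sigma=0$, the correction is switched off.

We abbreviate $Q_{q_w},V_{q_w},\pi_{q_w}$ by $Q_w,V_w,\pi_w$. For $t\in[0,1]$, let
$$F_t(w)=t(\iota\hat\theta+\gamma\hat UV_w)-w,\qquad J_t(w)v=v-t\gamma\hat U\,G_{q_w}[\sigma\phi^\top v].$$
The *gated Bellman equation* is $F_1(w)=0$, and $-J_t$ is the Jacobian of $F_t$.

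### 4.2 Stability of the Update

Let $\bar\sigma=\mathbf 1\{\sigma\ge1/2\}$ and $P_\lambda=(1-\lambda)P+\lambda P'$, where $\lambda$ may depend on the pair.

**Lemma 4.2** (Stability without coverage). *Suppose (3) holds, $\|F_t(w)\|_\Lambda\le1$ and $\|V_w\|\le6H$. Then*
$$\big|Q_w-\big(h-\chi^2/\delta^2+t\bar\sigma\iota R+\gamma P_{t\bar\sigma}V_w\big)\big|\le15H\chi \tag{5}$$
*at every pair. Moreover, $\|V_w\|\le3H$, and $J_t(w)$ is invertible with $\|J_t(w)^{-1}\|_\Lambda\le4\sqrt N$.*

The proof, in Appendix B.3, does not require $P+\Phi\hat U$ to be a transition kernel. The penalty bounds values from above, and the stop action bounds them from below. Together they force $\pi_w$ to avoid pairs with a large defect, which makes the Jacobian invertible. Newton's method can then follow the solution from $t=0$ to $t=1$.

> **Algorithm 1** Gated task vector update
>
> **Input:** transitions, a task $(\ell,h,\iota)$
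>
> 1. Set $w\leftarrow0$ and $\Delta\leftarrow1/(200\kappa^{28})$.
> 2. For $t=0,\Delta,\dots,1-\Delta$, compute $F_t(w)$ and $J_t(w)$ from the library and set $w\leftarrow w+J_t(w)^{-1}F_t(w)$.
> 3. Return $w$.

**Proposition 4.3.** *If (3) holds and the order-four library is $\xi$-accurate, Algorithm 1 returns $w$ with $\|F_1(w)\|_\Lambda\le1$ and $\|V_w\|\le3H$.*

Appendix B.4 gives the proof and explains how the library supplies $F_t$ and $J_t$.

## 5 ONLINE CONTROL WITH FOURTH-ORDER SUCCESSOR FEATURES

We choose a short list of tasks so that every uncertain pair is attractive in at least one of them. Let $L^\top L=\Lambda^{-1}$, let $L_i$ be the $i$-th row of $L$, and put $\vartheta=\delta/(8\beta+16\sqrt d)$. In the list, $j$ ranges over nonnegative integers.

- **Exploitation:** $\ell=0$, $h=0$, $\iota=1$.
- **Near exploration:** $\ell=0$, $h=2\nu^2/\varrho^2-\nu^4/\varrho^4$, $\iota=0$, for each $\varrho=2^{-j/2}/\kappa\ge\kappa^{-2}$.
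- **Far exploration:** $\ell=L_i^\top/\varrho$, $h=1-\sigma$, $\iota=0$, for each $i\le d$ and each $\varrho=\pm(1-\vartheta)^j$ with $|\varrho|\ge1/(\kappa\sqrt d)$.

The list has $M\lesssim1$ entries.

> **Algorithm 2** Online transfer
>
> 1. Start with no transitions.
> 2. Run Algorithm 1 on every task. For each result, form a policy that is greedy for the library's estimate of $Q_w$.
> 3. Run each policy in the target for $\kappa$ episodes of at most $\lceil H\log\kappa\rceil$ steps. As soon as a pair with $\nu>\kappa^{-3}$ is played, store its transition and return to step 2.
> 4. If no such pair was played, return the exploitation policy.

**Theorem 5.1** (Order four). *Suppose Assumption 2.1 holds, the MDP has a stop action, and the order-four library is $\kappa^{-50}$-accurate. With probability at least $1-p$, Algorithm 2 returns $\hat\pi$ with*
$$V^{\hat\pi}(s_0)\ge V^*(s_0)-\varepsilon.$$
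*Its numbers of environment steps, queries and real arithmetic operations are polynomial in $d,H,|\mathcal A|,1/\varepsilon$ and $\log(2/p)$. They do not depend on $|\mathcal S|$.*

Appendix B.5 contains the proof. For fixed $\varepsilon,p$ and large $d$, the accuracy in Theorem 3.2 is better than the accuracy required here. The two theorems therefore separate orders three and four within one access model. The next result, proved in Appendix B.6, shows that the separation concerns queries.

**Proposition 5.2.** *Under the same assumptions, a library of order one gives the same accuracy guarantee with polynomially many environment steps and $\kappa^{O(d)}$ queries.*

## 6 CONCLUSION

Bellman estimation of the task vector lets frozen SFs adapt online to any feature-linear change of dynamics. For polynomial features and a stop action, order four is the least order at which this is always possible with polynomially many steps and queries.

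The upper bound uses a positive temperature and assumes that an accurate library is given. Its exponents are too large for direct use. The lower bound does not cover non-polynomial features or time-dependent task vectors. Whether a greedy library of order four suffices remains open.

## A OMITTED PROOFS IN SECTION 3

### A.1 Proof of Lemma 3.1

Substituting Assumption 2.1 into (1) gives (2). Also,
$$Q^\circ=R+\gamma P'V^\circ=\Phi w^\circ+\gamma PV^\circ.$$
Thus $Q^\circ$ solves (1), whose solution is unique by contraction. □

### A.2 Proof of Theorem 3.2

Put $m=d-2$, $H=1000m$ and $D=\lfloor m/16\rfloor$. Then $\gamma^{7m+1}\ge0.99$.

**Step 1: decoy vectors.** The ε-net theorem (Haussler and Welzl, 1987) concerns a family of VC dimension $v$ on a finite probability space. It gives $O((v/\epsilon)\log(v/\epsilon))$ points that meet every member of probability greater than $\epsilon$.

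Strict superlevel sets of cubics on $\{\pm1\}^m$ have VC dimension $O(m^3)$. For large $m$ we can therefore fix $u_1,\dots,u_{2^D}\in\{\pm1\}^m$ such that, for uniform $u$ and every polynomial $\Gamma$ of degree at most three,
$$\Pr\big[\Gamma(u)>\max_j\Gamma(u_j)\big]\le2^{-m/32}. \tag{6}$$

Call $u$ *separated* if $|u^\top u_j|\le m/2$ for all $j$. By Hoeffding's inequality, this fails with probability at most $2^{D+1}e^{-m/8}\le1/2$. We draw $u$ uniformly among separated vectors, which at most doubles the probability in (6).

**Step 2: the source.** For $v\in\{\pm1\}^m$, define the features
$$e(\alpha)=\frac{(\alpha,0,0)}{3\sqrt d},\qquad f(\lambda,v)=\frac{(-1,\lambda,\lambda v)}{3\sqrt d}.$$
They have norm at most one for $|\alpha|,|\lambda|\le3$, and $f(0,v)=e(-1)$. Put
$$W=1+\tfrac12\gamma^{-D}\sum_{i<D}\gamma^i\le1+D,\qquad b=\tfrac14+W/H\le\tfrac12.$$

The actions are $0,1,\bot$. Unless stated otherwise, actions $0$ and $1$ behave identically and have feature zero. The *weight* of a transition is $\gamma$ times its probability. An *$\alpha$-door* is a pair with feature $e(\alpha)$ that moves to a distinguished state $z$ with weight $\alpha/8$.

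- *Main tree.* The state $s_0$ is the root of a deterministic binary tree of height $7m$. Each leaf has its own copy of the next two routes.
- *Action 0 at a leaf* is a 1-door. It also moves with weight $1/2$ to a second 1-door, which also moves with weight $1/2$ to a 3-door.
- *Action 1 at a leaf* is a 2-door. It also moves with weight $b$ to a waiting state, which returns to itself with weight $1-b/W$.
- *Decoy region.* Starting at $z$, the agent selects an index $j$ by $D$ binary decisions. The last decision leads, with probabilities $1/8,6/8,1/8$, to states with features $f(-1,u_j),f(1,u_j),f(3,u_j)$. These return to $z$ with weights $\gamma-3/8,\gamma,\gamma$.

Call this the *reference source*. To obtain the actual source, choose a special leaf uniformly and independently of $u$. Its waiting state additionally moves with weight $1/(4W)$ to a state $y$. That state has feature $f(2,u)$ and then ends the episode.

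Every row has total weight at most $\gamma$. A policy that takes action 1 at the special leaf and does not stop makes $W$ discounted visits to the waiting state and $1/4$ discounted visits to $y$.

**Step 3: the target.** Set
$$\theta=(0,\sqrt d,0),\qquad Ug=-\frac{3\sqrt d\,g(z)}{8\gamma}\Big(1,\tfrac32,-\frac um\Big).$$
The norm conditions of Assumption 2.1 hold, the change has rank one, and $|R|\le1$. Rewards are deterministic.

The change removes the transition to $z$ from every door. At feature $f(\lambda,v)$, it lowers the weight of moving to $z$ by
$$\tfrac18\big(-1+\lambda(\tfrac32-u^\top v/m)\big).$$
This is zero at $y$. At decoys, separation gives $\frac32-u^\top u_j/m\in[1,2]$. The reduction then lies in $[-3/8,-2/8]$ for $\lambda=-1$, and in $[0,5/8]$ for $\lambda=1,3$. All target weights lie in $[0,\gamma]$ and all rows remain valid.

In the target, $z$ is unreachable. The only reachable reward is $2/3$, at $y$. Hence $V^*(s_0)=\gamma^{7m}/6\ge1/7$.

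**Step 4: cubic rewards do not favor the special leaf.** Fix $q$ of degree at most three. Write $q_\alpha=q(e(\alpha))$ and
$$\Gamma_q(v)=q(f(-1,v))+6q(f(1,v))+q(f(3,v)).$$
Call $q$ *uninformative* if $\Gamma_q(u)\le\max_j\Gamma_q(u_j)$.

The fourth differences of $q$ vanish along both lines $e(\cdot)$ and $f(\cdot,u)$:
$$q_{-1}-4q_0+6q_1-4q_2+q_3=0,\qquad \Gamma_q(u)=4q_{-1}+4q(f(2,u)).$$
Eliminating $q_{-1}$ gives
$$\tfrac14q(f(2,u))+q_0+q_2=\tfrac1{16}\Gamma_q(u)+\tfrac32q_1+\tfrac14q_3. \tag{7}$$

First let $\tau=0$, and put $Z=V_q(z)\ge0$. Selecting the index $j$ shows that
$$Z\ge q_0\sum_{i<D}\gamma^i+\gamma^D\Big(\tfrac18\Gamma_q(u_j)+\big(\gamma-\tfrac3{64}\big)Z\Big).$$
Since $1-\gamma^{D+1}\le\gamma^D/64$ and $Z\ge0$, it follows that
$$Z/32\ge(W-1)q_0+\tfrac1{16}\max_j\Gamma_q(u_j). \tag{8}$$

The route that plays a non-stop action at $y$ and the full action-0 route have respective values
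$$q_2+Wq_0+\tfrac14q(f(2,u))+\tfrac8{32}Z\qquad\text{and}\qquad \tfrac32q_1+\tfrac14q_3+\tfrac9{32}Z.$$
By (7) and (8), the first is at most the second when $q$ is uninformative. Every other deterministic stationary choice at the special leaf has a counterpart of equal value at an ordinary leaf. Thus all leaves have the same value at $\tau=0$.

**Step 5: the library can hide the leaf.** Let the *hidden subtree* consist of the special leaf's ancestor at height $6m$, its descendants in the main tree, and their routes. It excludes the decoy region. We show that, for uninformative $q$, the reference answers are sufficiently accurate outside this subtree.

Let $\tau>0$. Each pass through the decoy region returns to $z$ with weight at most $1-3/64$. From a leaf, any source policy therefore makes at most
$$3+W+\tfrac{64}3(D+1)\le2m$$
discounted decisions. Entropy adds at most $2m\tau\log3$ to its value. By Step 4 and $V_q(y)\ge0$, the special leaf's value exceeds the reference value by a number in $[0,2m\tau\log3]$.

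Write the excess at its ancestor of height $i$ as $\tau\log(1+a_i)$. Then $0\le a_0\le2^{4m}$. The reference policy selects each child with probability at most $1/2$, so (1) gives
$$0\le a_{i+1}\le\tfrac12\big((1+a_i)^\gamma-1\big)\le a_i/2.$$
Hence $a_i\le2^{4m-i}$. At ancestors above height $6m$, the Q-values differ from the reference by at most $\tau2^{-2m}$. At height $i$, the policies differ in total variation by at most $a_{i-1}$. At $\tau=0$, both differences are zero.

Couple the two policies from an ancestor of height at least $6m$. They disagree above height $5m$ with probability at most $2\cdot2^{-m}$. The reference policy reaches the ancestor at height $5m$ with probability at most $2^{-m}$. Otherwise the trajectories coincide.

Monomials are bounded by one, so the SF entries differ by at most $6H2^{-m}$. At all other states outside the hidden subtree, the answers agree exactly.

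Define the library to return the reference answer for uninformative queries outside the hidden subtree, and the exact answer otherwise. For large $d$, it is $2^{-cd}$-accurate.

**Step 6: indistinguishability.** Extend the learner by running its output policy for $m$ steps from $s_0$. It then makes at most $2(m+1)2^{cd}$ steps and queries.

Run this extended learner with the reference library and with the reference source's doors closed. This run is independent of $u$ and of the special leaf. It can be coupled with the actual run until it enters the hidden subtree or submits an informative polynomial.

There are $2^m$ nodes at height $6m$. By (6), each operation of the reference run causes one of these events with probability at most $2^{-m}+2\cdot2^{-m/32}$. For large $d$, the union bound is at most $2^{-cd}$.

The output policy's value is at most its probability of entering the hidden subtree. Its value averaged over the random instance is therefore at most $2^{-cd}$, so some fixed instance satisfies the same bound. □

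## B OMITTED PROOFS IN SECTIONS 4 AND 5

### B.1 Elementary bounds

For $\tau>0$,
$$\max_aQ_q(s,a)\le V_q(s)\le\sum_a\pi_q(a\mid s)Q_q(s,a)+\tau\log|\mathcal A|. \tag{9}$$
By contraction, $Q_q$ and $V_q$ are $H$-Lipschitz in the reward, in the supremum norm. Softmax is $(2/\tau)$-Lipschitz from the supremum norm to $\ell_1$. Comparing the two evaluation equations gives
$$\|G_q[f]-G_{q'}[f]\|\le2H^3\|f\|\,\|q-q'\|/\tau. \tag{10}$$

We also need
$$\|V_{q+f}-V_q-G_q[f]\|\le H^3\|f\|^2/(2\tau). \tag{11}$$
To prove it, let $A=f+\gamma PG_q[f]$, so that $\|A\|\le H\|f\|$. By Hoeffding's lemma, the log-sum-exp of $Q_q+A$ differs from $V_q+G_q[f]$ by at most $E=\|A\|^2/(2\tau)$. Thus $Q_q+A$ has Bellman residual at most $\gamma E$ for the reward $q+f$, and is within $\gamma HE$ of $Q_{q+f}$. The total error is at most $(1+\gamma H)E=HE$.

For any numbers $y_i$,
$$\Big\|\sum_i\phi_iy_i\Big\|_{\Lambda^{-1}}\le\|y\|_2,\quad\text{and hence}\quad\|\hat\theta\|_\Lambda\le\sqrt N,\quad\|\hat Ug\|_\Lambda\le2\sqrt N\|g\|. \tag{12}$$

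Finally, considering the cases $\sigma\ge1/2$ and $\sigma<1/2$ shows that
$$|\sigma-\bar\sigma|\le2|\sigma||1-\sigma|\le2\|\ell\|_\Lambda|\sigma|\nu. \tag{13}$$

### B.2 Proof of Lemma 4.1

We use Theorem 1 of Abbasi-Yadkori et al. (2011). If the $\phi_i$ are predictable and the $\epsilon_i$ are conditionally $b$-sub-Gaussian, then with probability at least $1-p'$, for all $n$,
$$\Big\|\sum_{i\le n}\phi_i\epsilon_i\Big\|_{\Lambda^{-1}}^2\le2b^2\log\big(\sqrt{\det\Lambda}/p'\big).$$

For fixed $g$, the variables $\epsilon_i(g)=g(s_i')-P'g(x_i)$ are $\|g\|$-sub-Gaussian, and
$$(\hat U-U)g=\Lambda^{-1}\Big(\sum_i\phi_i\epsilon_i(g)-Ug\Big).$$

The class $\mathcal G$ has $O(d^4)$ parameters. By B.1, their ranges and Lipschitz constants are bounded by fixed powers of $\kappa$. It therefore has an $N^{-1/2}$-net in the supremum norm whose size has logarithm $O(d^4\log\kappa)$.

Apply the cited theorem to each net point and to the reward noise, using $\det\Lambda\le(1+N)^d$. By (12), passing from a net point to $g$ changes the noise term by at most $2$. Assumption 2.1 bounds the terms $Ug$ and $\theta$. This proves (3) with
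$$\beta=C\big(d^2\sqrt{\log\kappa}+\sqrt{\log(2/p)}\big)$$
for an absolute constant $C$. □

### B.3 Proof of Lemma 4.2

Write $V=V_w$. The hypotheses and (12) give $\|w\|_2\le\|w\|_\Lambda\lesssim\kappa^{3.5}$. Hence $|q_w|_1\le\kappa^{10}$ and $V\in\mathcal G$. By (3),
$$\big|\phi^\top w-t(\iota R+\gamma(P'-P)V)\big|\le\beta\nu(\|V\|+3).$$
Multiply by $\sigma$, and use (13) to replace $\sigma$ by $\bar\sigma$ in the second term. The total error is at most $\chi(2\|V\|+3)\le15H\chi$. Substitution in (1) and (4) proves (5).

**Boundedness.** The kernel $P_{t\bar\sigma}$ is substochastic, and $h\le1+\chi$. Also,
$$16H\chi\le\frac{\chi^2}{2\delta^2}+\frac{(16H\delta)^2}2\le\frac{\chi^2}{2\delta^2}+\frac12.$$
Using (5), (9) and $\tau\log|\mathcal A|\le1/2$, we obtain
$$0\le V(s)\le3+\gamma\|V\|-\frac1{2\delta^2}\sum_a\pi_w(a\mid s)\chi(s,a)^2.$$
It follows that $\|V\|\le3H$. By Cauchy–Schwarz, at every state,
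$$\sum_a\pi_w(a\mid s)\chi(s,a)\le\delta\sqrt{6H}\le\frac1{4H}. \tag{14}$$

**Invertibility.** Take $v$ with $\|v\|_\Lambda=4\sqrt N$. Put $g=G_{q_w}[\sigma\phi^\top v]\in\mathcal G$ and $y=J_t(w)v$, so that $v=y+t\gamma\hat Ug$. By (3) and (13),
$$\big|\sigma\phi^\top v+\gamma Pg-\gamma P_{t\bar\sigma}g\big|\le\chi\big(\|y\|_\Lambda+2\|g\|+2\big).$$
The average of $\sigma\phi^\top v+\gamma Pg$ under $\pi_w$ is $g$. Thus (14) gives
$$\|g\|\le\gamma\|g\|+\frac{\|y\|_\Lambda+2\|g\|+2}{4H},$$
which rearranges to $\|g\|\le1+\|y\|_\Lambda/2$. By (12),
$$4\sqrt N\le\|y\|_\Lambda+2\sqrt N\|g\|\le2\sqrt N+(1+\sqrt N)\|y\|_\Lambda.$$
Therefore $\|y\|_\Lambda\ge1$, which proves the bound on the inverse. □

### B.4 Proof of Proposition 4.3

All vector and operator norms in this proof are $\Lambda$-norms. Put $K=\kappa^7$ and $r=1/(100K^3)$, so that $\Delta=r/(2K)$.

The reward $\sigma\phi^\top v$ has supremum norm $\lesssim\kappa\|v\|$. By (11) and (12),
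$$\|V_{w+v}-V_w\|\le K\|v\|,\qquad\|F_t(w+v)-F_t(w)+J_t(w)v\|\le K\|v\|^2. \tag{15}$$
When $\|V_w\|\le3H$, the map $t\mapsto F_t(w)$ is $K$-Lipschitz.

We maintain the invariant
$$\|F_t(w)\|\le r,\qquad\|V_w\|\le3H.$$
It holds initially, since $F_0(0)=0$ and $q_0\le1+\chi-\chi^2/\delta^2\le2$.

**Library evaluation.** The library gives $\gamma PV_w(x_i)=Q_w(x_i)-q_w(x_i)$. It gives $V_w(s_i')$ and $\pi_w(\cdot\mid s_i')$ through (1). If $c_v$ is the coefficient vector of $\sigma\phi^\top v$ and $g=G_{q_w}[\sigma\phi^\top v]$, then
$$g(s_i')=\sum_a\pi_w(a\mid s_i')\,\psi_{q_w}(s_i',a)^\top c_v,\qquad\gamma Pg(x_i)=\psi_{q_w}(x_i)^\top c_v-\sigma(x_i)\phi_i^\top v.$$
Thus $n(|\mathcal A|+1)$ queries suffice. Under the invariant, each answer has error at most $2\kappa^{-40}$. By B.1, the computed $\tilde F$ and $\tilde J$ have errors $\lesssim\kappa^{-34}$, which are at most $r/100$.

**Newton step.** Lemma 4.2 gives $\|J_t(w)^{-1}\|\le K$, and hence $\|\tilde J^{-1}\|\le2K$. The step $v=\tilde J^{-1}\tilde F$ satisfies
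$$\|v\|\le3Kr,\qquad\|F_t(w)-J_t(w)v\|\le r/50.$$
By (15),
$$\|F_t(w+v)\|\le r/50+9K^3r^2\le r/2,\qquad\|V_{w+v}\|\le3H+3K^2r\le6H.$$
Lemma 4.2 improves the last bound to $3H$. Increasing $t$ by $\Delta$ adds at most $r/2$ to the residual, which restores the invariant. □

### B.5 Proof of Theorem 5.1

Every listed triple is a task. In particular, $h\le1$ for near exploration, and $1-\sigma\le1+\chi$ for far exploration by (13).

**Termination.** Each stored transition multiplies $\det\Lambda$ by more than $1+\kappa^{-6}$, while $\det\Lambda\le(1+n)^d$. These bounds are incompatible at $n=\kappa^7$. There are therefore at most $N$ rounds, each of polynomial cost.

Put $\zeta=\kappa^{-1/2}$. Let $T_j$ be the first time a policy plays a pair with $\nu>\kappa^{-j}$, with $\gamma^\infty=0$. If $\mathbb E\gamma^{T_3}>\zeta$, a test episode finds such a pair with probability at least $\zeta-1/\kappa\ge\zeta/2$. All $\kappa$ episodes miss with probability at most $e^{-\sqrt\kappa/2}$.

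Take a union bound over at most $MN$ tests and apply Lemma 4.1. With probability at least $1-p$, both (3) and
$$\mathbb E\gamma^{T_3}\le\zeta \tag{16}$$
hold, the latter for every policy in the final round. We work on this event. Proposition 4.3 lets us apply (5) with $t=1$ to each task.

**Every uncertain pair is attractive.** We claim that if $\nu(x)>\kappa^{-2}$, some exploration task has $Q_w(x)\ge1/2$.

Suppose first that $\nu(x)\le\kappa^{-1}$. Choose the near task with $\varrho/\sqrt2<\nu(x)\le\varrho$. Then $h(x)\ge3/4$ and $\chi(x)\lesssim\kappa^{-1}$. The claim follows from (5) and $V_w\ge0$.

Otherwise, choose $i$ to maximize $|L_i\phi(x)|$. This maximum lies in $[\nu(x)/\sqrt d,1]$. Choose $\varrho$ of the same sign as $L_i\phi(x)$ with
$$(1-\vartheta)|\varrho|<|L_i\phi(x)|\le|\varrho|.$$
The corresponding far task is on the list. It has $0\le\sigma(x)<\vartheta$ and $\chi(x)\le(\beta+2\sqrt d)\vartheta=\delta/8$. By (5),
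$$Q_w(x)\ge1-\vartheta-\tfrac1{64}-\tfrac{15}{128}\ge\tfrac12.$$

**Familiar pairs are accurate.** If $\nu\le\kappa^{-2}$, every task has $\bar\sigma=1$ and $\chi\lesssim\kappa^{-1}$. At such pairs, far tasks have $|h|\lesssim\kappa^{-1}$ and near tasks have $h\ge0$. If $\nu\le\kappa^{-3}$, near tasks also have $h\le2\kappa^{-2}$. By (5), (9) and the accuracy of the library,
$$V_w(s)\ge\iota R(x)+\gamma P'V_w(x)-\zeta\quad\text{if }\nu(x)\le\kappa^{-2}, \tag{17}$$
$$V_w(s)\le\iota R(x)+\gamma P'V_w(x)+\zeta\quad\text{if }\nu(x)\le\kappa^{-3}\text{ and the task's greedy policy plays }x. \tag{18}$$

**Explore or exploit.** Iterate (18) until $T_3$, and use (16) and $\|V_w\|\le3H$. This gives
$$V_w(s_0)\le4H\zeta\ \text{ for exploration},\qquad V_w(s_0)\le V^{\hat\pi}(s_0)+5H\zeta\ \text{ for exploitation}. \tag{19}$$

Now iterate (17) along an optimal target policy until $T_2$:
$$V_w(s_0)\ge\mathbb E^*\Big[\sum_{i<T_2}\gamma^i\iota R(x_i)+\gamma^{T_2}V_w(s_{T_2})\Big]-H\zeta. \tag{20}$$
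At $s_{T_2}$, all exploration values are nonnegative, and at least one is at least $1/2$. Summing (20) over the exploration tasks and using (19) gives
$$\mathbb E^*\gamma^{T_2}\le10MH\zeta.$$

For exploitation, (20) then yields $V_w(s_0)\ge V^*(s_0)-10MH^2\zeta-H\zeta$. Together with (19),
$$V^*(s_0)-V^{\hat\pi}(s_0)\le(10MH^2+6H)\zeta\le\varepsilon.\qquad\square$$

### B.6 Proof of Proposition 5.2

We use global optimism, as in Zanette et al. (2020). In this proof, $V_w$ and $Q_w$ correspond to the linear reward $\phi^\top w$, and $F(w)=\hat\theta+\gamma\hat UV_w-w$.

Replace step 2 of Algorithm 2 by the following search. Enumerate a $\kappa^{-5}$-net of the ball $\|w\|_2\le5\sqrt dH$. Among points with computed $\|F(w)\|_\Lambda\le5\beta H$, choose one with the largest computed $V_w(s_0)$. Test its greedy policy. This uses $\kappa^{O(d)}$ queries, and the termination and testing arguments are unchanged.

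In Lemma 3.1, $\|V^\circ\|\le2H$, so $w^\circ$ lies in the ball. By (3), $\|F(w^\circ)\|_\Lambda\le4\beta H$. The map $F$ has Lipschitz constant $\lesssim\kappa^{3.5}$ from the Euclidean norm to the $\Lambda$-norm. The nearest net point to $w^\circ$ is therefore retained, and the selected $w$ satisfies
$$V_w(s_0)\ge V^\circ(s_0)-\zeta\ge V^*(s_0)-\zeta.$$

Every retained point has $\|V_w\|\lesssim1$. By (2) and (3), it also has $|Q_w-R-\gamma P'V_w|\lesssim\nu$. Thus (18) holds with $\iota=1$. Iterating it until $T_3$ and using (16) gives $V^*(s_0)-V^{\hat\pi}(s_0)\lesssim\zeta$, which is at most $\varepsilon$. □
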